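# Ill-conditioning Costs a Logarithm in Nonconvex Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a strict local minimax point, Newton's method is unaffected by a linear change of either player's variables. Globally convergent methods for nonconvex problems lose this property, and their guarantees degrade polynomially with the condition number. We determine how much of the loss is necessary. We study nonconvex-nonconcave games that are smooth, and whose follower satisfies an error bound, after *unknown* linear changes of variables. Let $\kappa$ bound the conditioning of the leader's change of variables. We show that (**a**) the conditioning of the follower has no effect on the complexity; (**b**) an approximate local minimax point can be found in time polynomial in the dimensions, the inverse accuracy and the constants of the transformed game, and nearly linear in $\log\kappa$; (**c**) every randomized algorithm needs $\Omega(n\log\kappa)$ queries for an $n$-dimensional leader and large $\kappa$, even with derivatives of all orders. The dependence on conditioning is thus settled up to a factor $(\log\log\kappa)^2$. Both bounds also apply to second-order stationary points in nonconvex minimization.

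## 1 Introduction

**Table 1:** Dependence on the conditioning of the two players. The bounds for cubic methods do not depend on the dimensions, while ours is polynomial in them.

| Algorithm | Convergence | Follower | Leader's conditioning | Follower's conditioning |
|---|---|---|---|---|
| TGDA/FR | local | locally strongly concave | polynomial | polynomial |
| CN | local | locally strongly concave | none | none |
| Cubic minimax methods | global | strongly concave | polynomial | polynomial |
| **WC (Thm. 3)** | global | error bound | $\log\kappa\,(\log\log\kappa)^2$ | none |
| **Any algorithm (Thm. 4)** | global | quadratic | $\Omega(n\log\kappa)$ | |

Ill-conditioning is a main reason to use second-order information in minimax optimization. G. Zhang, Wu, Poupart and Yu (2020) observed that it slows down total gradient descent ascent (TGDA; Fiez et al., 2020) and Follow-the-Ridge (FR; Wang et al., 2020) even on very small GANs. Their Complete Newton (CN) method removes the effect near a strict local minimax point. Elsewhere CN has no guarantee, and it can be attracted to a stationary point of the wrong type. They suggested pre-training with another method, and left fast global convergence as an open problem.

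Cubic regularization has since given global convergence for strongly concave followers (Chen et al., 2021; Luo et al., 2022), and matching bounds are now known in that setting (Zhou et al., 2026; F. Zhang et al., 2026). These methods measure steps in a fixed Euclidean norm. Rescaling the variables of an easy game therefore makes their guarantees worse by a power of the condition number. The difficulty that motivated CN returns in the global phase.

We ask whether this is necessary:

> *Suppose a nonconvex game is well behaved in some linear coordinates. What does it cost not to know them?*

For a strongly concave player, one Hessian reveals good coordinates. An indefinite Hessian does not. For instance, $u_1u_2$ becomes $\sqrt\kappa\,x_1x_2$ under both $u=(\sqrt\kappa x_1,x_2)$ and $u=(x_1,\sqrt\kappa x_2)$, although the safe steps in the two cases are very different. We show that the cost is nevertheless only logarithmic.

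**Contributions.** We introduce the *Walk-and-Cut* (WC) algorithm. It finds an approximate local minimax point, with accuracy measured in the unknown coordinates, at a cost nearly linear in $\log\kappa$ and independent of the follower's conditioning. Under a strict-saddle condition, CN converges from its output. We also prove that the logarithm cannot be removed, already with two leader variables and one follower variable. To our knowledge, no polynomial-time method with polylogarithmic dependence on $\kappa$ was known even for nonconvex minimization.

Table 1 compares the results. The polynomial factor in our upper bound has high degree. We claim near-optimality only in the conditioning, and we make no claim of practical speed. The proofs are in Appendices A–D.

**Notations.** The leader's variable is $x\in\mathbb R^n$ and the follower's is $y\in\mathbb R^m$. We write
$$\mathsf D_{xx}f=\partial_{xx}f-\partial_{xy}f\,(\partial_{yy}f)^{-1}\partial_{yx}f.$$
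Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The unit ball is $\mathcal B$. We set $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Each occurrence of $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients.

A *query* returns the value, gradient and Hessian of $f$ at one point. Running times count real arithmetic operations, elementary functions and random samples at unit cost. Algorithms start at the origin.

## 2 Preliminaries

We consider $\min_x\max_y f(x,y)$ with the following solution concept.

**Definition 1 (strict local minimax, Evtushenko, 1974).** A stationary point of $f$ is a *strict local minimax point* (SLmM) if $\partial_{yy}f\prec0\prec\mathsf D_{xx}f$ there.

All of our regularity conditions are imposed in coordinates that the algorithm does not see.

**Assumption 1 (good coordinates).** We have $f(x,y)=\tilde f(Px,Qy)$ for square matrices satisfying
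$$I\preceq P^\top P\preceq\kappa I,\qquad I\preceq Q^\top Q,$$
where $\kappa\ge16$. For an integer $L\ge2$:

1. The gradient and Hessian of $\tilde f$ are $L$-Lipschitz.
2. For each $u$, the function $\tilde f(u,\cdot)$ has a maximizer $r(u)$, and $\|v-r(u)\|\le L\|\partial_v\tilde f(u,v)\|$ for all $v$.
3. The function $\psi(u)=\tilde f(u,r(u))$ satisfies $\psi(0)-\inf\psi\le L$. Moreover, $\|r(u)\|\le L$ on $\Omega=\{u:\psi(u)\le\psi(0)+1\}$.

The algorithm knows $L$ and $\kappa$, but neither $P$ nor $Q$. No upper bound is placed on $Q$. The leader may have many saddle points and local minima, and the follower need not be concave.

**Example 1.** The game $\tilde f(u,v)=u^2+3\cos u-(v-u)^2-3\sin^2(v-u)$ is nonconvex-nonconcave. It satisfies conditions 1–3 with $r(u)=u$ and an absolute constant $L$. The origin is a fixed point of CN but is not a SLmM, since $\psi''(0)=-1$.

**Example 2.** In the Gaussian mean experiment of G. Zhang et al. (2020), the GAN objective for data covariance $\Sigma$ satisfies $\ell_\Sigma(\eta,\omega)=\ell_I(\Sigma^{-1/2}\eta,\Sigma^{1/2}\omega)$. Its ill-conditioning is exactly a linear change of each player's variables. This motivates our model, although the unregularized logistic loss does not satisfy condition 2 globally.

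Under Assumption 1, $\psi''(u)=\mathsf D_{uu}\tilde f(u,r(u))$ and $\partial_{vv}\tilde f(u,r(u))\preceq-I/L$ (Lemma 1). We therefore use the following approximate solution concept.

**Definition 2.** The point $(x,y)$ is an *$\epsilon$-local minimax point* if $u=Px$ satisfies
$$\|\psi'(u)\|\le\epsilon,\qquad\psi''(u)\succeq-\epsilon I,\qquad\psi(u)\le\psi(0)+\epsilon,\qquad\|Qy-r(u)\|\le\epsilon .$$

To pass from these points to exact solutions we use a strict-saddle condition, as in Ge et al. (2015) and Luo et al. (2022). Among our upper bounds, only Corollary 1 needs it.

**Assumption 2 (margin).** For some $\mu\in(0,1]$, every $u\in\Omega$ with $\|\psi'(u)\|\le\mu$ and $\psi''(u)\succeq-\mu I$ satisfies $\psi''(u)\succeq\mu I$.

## 3 The follower's conditioning is free

The error bound forces the follower's payoff to decay quadratically at infinity. Queries far from the origin therefore measure the unknown norm up to a factor $\mathrm{poly}(L)$. This suffices to build a preconditioner.

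**Theorem 1 (follower).** Under Assumption 1, the following hold.

1. A deterministic algorithm uses $\mathrm{poly}(m,L)$ queries to find a matrix $D$ such that the singular values of $QD$ lie in $[m^{-1/2},\,32L^5m^{1/2}]$.
2. Given $D$, a point $x$ and $\varsigma\in(0,1/4)$, a deterministic routine uses $\mathrm{poly}(m,L)+O(\log\log(1/\varsigma))$ queries. It either reports correctly that $Px\notin\Omega$, or returns $y$ with
$$\|Qy-r(Px)\|\le\varsigma,\qquad0\le\psi(Px)-f(x,y)\le\varsigma.$$

The routine takes preconditioned gradient steps and then Newton steps. The Newton steps matter because the leader will ask for a precision with $\log(1/\varsigma)$ of order $n\log\kappa$.

## 4 Walk-and-Cut (WC) for the leader

Theorem 1 reduces the leader's problem to nonconvex minimization. We treat that problem first.

Let $G\ge1$. Suppose that $\phi:\mathbb R^n\to\mathbb R$ satisfies
$$|\phi|\le G,\qquad\|\phi'\|\le G,\qquad\|\phi''\|\le G,\qquad\phi''\text{ is $G$-Lipschitz}.\tag{1}$$
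For $\epsilon\in(0,1)$, set
$$\begin{gathered}\beta=\lceil10^4n^4G^4\epsilon^{-6}\rceil,\qquad\tau=\beta^{-2},\qquad T=\beta^{10},\\K=\lceil n\ln\kappa\rceil+1,\qquad J=\lceil\beta^4\ln(\beta K)\rceil,\qquad\varsigma=\beta^{-7}4^{-4K}.\end{gathered}\tag{2}$$
The algorithm can evaluate a fixed Borel function $\hat\phi$ with $|\hat\phi(x)-\phi(Px)|\le\varsigma$ for all $x$.

WC maintains an invertible matrix $S$, initially $I$. Below, each $\xi$ is a fresh uniform point of $\mathcal B$.

**Walks.** A *walk* starts at $x_0=\tau S\xi$ and takes $T$ Metropolis steps. From $x_t$ it proposes $x'=x_t+\tau S\xi$ and accepts with probability $1\wedge e^{-\beta(\hat\phi(x')-\hat\phi(x_t))}$. The walk is *rough* if $|\hat\phi(x_0)-\hat\phi(0)|>1/\beta$, or if $|\hat\phi(x')-\hat\phi(x_t)|>1/\beta$ for some proposal.

**Witnesses.** A *witness* is a tuple $(p,q,\lambda,a)$ with
$$\|S^{-1}(q-p)\|\le\lambda,\qquad\hat\phi(q)-\hat\phi(p)\ge a.$$
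Its *slope* is $a/\lambda$. A rough walk supplies a witness with $\lambda=\tau$ and $a=1/\beta$, whose slope is $\beta$.

**The algorithm.**

1. Run $J$ independent walks. If none is rough, run one more and return its point $x_t$ for a uniform $t\in\{0,\dots,T-1\}$. Otherwise take a witness from a rough walk.
2. While $a/\lambda\ge\beta$, draw $J$ points $p+\frac\lambda8S\xi$ and $J$ points $q+\frac\lambda8S\xi$, and do one of the following.
   - **Zoom.** If the value at some drawn point differs from the value at its center by more than $a/4$, make these two points the new witness, with parameters $(\lambda/8,\,a/4)$.
   - **Cut.** Otherwise let $c(x)=1\wedge\big((\hat\phi(x)-\hat\phi(p))/a\big)_+$. Let $\hat w$ be the average of $J$ independent copies of
   $$n\,c\big(p+\theta(q-p)+\tfrac\lambda8S\zeta\big)\,\zeta,$$
   where $\theta$ is uniform on $[0,1]$ and $\zeta$ is uniform on the unit sphere. Put $v=\hat w/\|\hat w\|$, or any unit vector if $\hat w=0$. Update
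   $$S\leftarrow\sqrt{1+\tfrac1{3n}}\;S\big(I-\tfrac12vv^\top\big),\qquad\lambda\leftarrow2\lambda.\tag{3}$$
3. Return to Step 1.

An *operation* is one execution of Step 1 or one pass through Step 2. If WC has not returned after $4K$ operations, it returns the origin.

**Theorem 2 (minimization).** Suppose that (1) holds and $I\preceq P^\top P\preceq\kappa I$. WC uses $\mathrm{poly}(n,G,1/\epsilon)\log\kappa\,\log\log\kappa$ evaluations and arithmetic operations. With probability at least $1-\epsilon$, its output satisfies
$$\|\phi'(Px)\|\le\epsilon,\qquad\phi''(Px)\succeq-\epsilon I,\qquad\phi(Px)\le\phi(0)+\epsilon.$$

Applying WC to a smooth truncation of $\psi$ gives our main result.

**Theorem 3 (minimax).** Under Assumption 1, for $\epsilon\in(0,1/5]$, a randomized algorithm finds an $\epsilon$-local minimax point with probability at least $1-\epsilon$. Its number of queries and its running time are at most
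$$\mathrm{poly}(n,m,L,1/\epsilon)\cdot\log\kappa\cdot(\log\log\kappa)^2 .$$

Since the algorithm never uses $P$ or $Q$, the guarantee holds for each pair of matrices that satisfies Assumption 1.

**Proof techniques.** Trust-region arguments need a region *contained in* a small ball of the good coordinates, so that the Taylor model is accurate. WC instead maintains an ellipsoid that *contains* the good unit ball. A steep change of value lets us shrink its volume by a constant factor, and this can happen only $O(n\log\kappa)$ times. The final ellipsoid may still be far too large for any Taylor model.

We therefore analyze the distribution of the walk. Its free energy can fall only by an amount independent of $S$, so the distribution becomes nearly reversible. Any short move in the good coordinates can be imitated by two moves in the large ellipsoid. Hence the distribution is also nearly reversible for moves that the algorithm does not know how to propose. Two discrete integrations by parts then bound the expected gradient and the expected negative curvature.

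**Fine-tuning with CN.** The CN iteration of G. Zhang et al. (2020) is
$$x_{t+1}=x_t-\big((\mathsf D_{xx}f)^{-1}\partial_xf\big)(x_t,y_t),\qquad y_{t+1}=y_t-\big((\partial_{yy}f)^{-1}\partial_yf\big)(x_{t+1},y_t).$$
It commutes with $(x,y)\mapsto(Px,Qy)$. Thus it is enough to reach its basin in the good coordinates.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold. Run the algorithm of Theorem 3 with a sufficiently small $\epsilon=1/\mathrm{poly}(L/\mu)$, and then run CN. With probability at least $0.99$, the iterates converge to a SLmM. They come within distance $\delta\in(0,1/4)$ of it after
$$\mathrm{poly}(n,m,L/\mu)\,\log\kappa\,(\log\log\kappa)^2+O(\log\log(1/\delta))$$
queries in total.

### 4.1 Comparing with cubic regularization

In the given coordinates, the Hessian of $\phi(Px)$ has Lipschitz constant up to $G\kappa^{3/2}$. For fixed $G$, the analysis of Nesterov and Polyak (2006) therefore reaches the conclusion of Theorem 2 in $O(\kappa^{3/4}\epsilon^{-3/2}+\kappa^3\epsilon^{-3})$ steps. This bound can be exponential in the number of bits of $P$, whereas ours is polynomial in it. In exchange, our bound depends on the dimension. The next section shows that such an exchange is unavoidable.

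## 5 The logarithm is necessary

For the lower bound we allow a *local oracle*, whose answer may depend on the entire germ of $f$ at the query point. This includes every derivative that exists there.

**Theorem 4 (lower bound).** There is an absolute constant $L$ with the following property. Let $n\ge2$, $m\ge1$ and $\kappa\ge(2n)^{32}$. Consider a randomized algorithm that makes at most $\frac1{80}n\log_2\kappa-1$ queries to a local oracle. Some game satisfies Assumption 1 with $Q=I$ and Assumption 2 with $\mu=1/(120n)$, and on this game the algorithm has probability at most $1/4$ of returning either

- a $\frac15$-local minimax point, or
- a point within distance $1/2$ of a SLmM in the good coordinates.

In particular, no damping, regularization or line search can make CN globally independent of the leader's conditioning. Taking $n=\lfloor\kappa^{1/32}/2\rfloor$ also shows that any dimension-free bound under Assumption 1 must grow as a power of $\kappa$.

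## 6 Conclusions

For the games studied here, the follower's conditioning costs nothing. The leader's conditioning costs between $\log\kappa$ and $\log\kappa\,(\log\log\kappa)^2$ queries when the other parameters are fixed. Together with CN, this gives a pre-training and fine-tuning scheme with a global guarantee and nearly optimal dependence on conditioning. The optimal dependence on the dimension and the accuracy remains open, as does the case of followers with several local maxima.

## A Proofs for the follower

We use two results of Karimi et al. (2016, Theorems 1 and 2). Suppose that $F$ has an $L$-Lipschitz gradient, attains its minimum $F^*$, and satisfies $\frac12\|F'\|^2\ge\alpha(F-F^*)$. Then a gradient step of size $1/L$ multiplies $F-F^*$ by at most $1-\alpha/L$. Also, $F(v)-F^*\ge\frac\alpha2\operatorname{dist}(v,\arg\min F)^2$.

**Lemma 1.** Under Assumption 1, fix $u$ and let $F=-\tilde f(u,\cdot)$. Then
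$$\frac{\|v-r(u)\|^2}{2L^3}\le F(v)-F^*\le\frac L2\|v-r(u)\|^2\le\frac{L^3}2\|F'(v)\|^2,\qquad F''(r(u))\succeq\frac IL.\tag{4}$$
The map $r$ is $L^2$-Lipschitz. The derivatives $\psi'(u)=\partial_u\tilde f(u,r(u))$ and $\psi''(u)=\mathsf D_{uu}\tilde f(u,r(u))$ are $\mathrm{poly}(L)$-Lipschitz.

*Proof.* The two upper bounds follow from smoothness and the error bound. They allow $\alpha=L^{-3}$ above, which gives the lower bound.

Differentiating the error bound at $r(u)$ gives $\|F''(r(u))d\|\ge\|d\|/L$ for all $d$. This Hessian is positive semidefinite, so it is at least $I/L$.

By the error bound, $r(u)$ is the only stationary point of $F$. The implicit function theorem therefore shows that $r$ is $C^1$, with $r'=-(\partial_{vv}\tilde f)^{-1}\partial_{vu}\tilde f$ and $\|r'\|\le L^2$. The chain rule gives the formulas for $\psi'$ and $\psi''$. Along the graph of $r$, each factor of $\mathsf D_{uu}\tilde f$ is bounded and Lipschitz with constants $\mathrm{poly}(L)$. For the inverse, use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. ∎

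**Proof of Theorem 1.**

**Part I: measuring a direction.** Directions transform by $Q$ and gradients by $Q^{-\top}$, so their pairings are the same in both coordinate systems. The procedure uses such pairings, and we analyze it in the good coordinates.

Let $F(v)=\tilde f(0,0)-\tilde f(0,v)$ and $\Gamma=16L^5$. Given $d\ne0$, we find a covector $w(d)$ with
$$\|w(d)\|\le1,\qquad\langle w(d),d\rangle\ge\|d\|/\Gamma.\tag{5}$$
Scale $d$ to have length $10L^3$ in the given coordinates. Since $Q^\top Q\succeq I$, we have $\|d\|\ge10L^3$. By (4) and $\|r(0)\|\le L$,
$$F(d)\ge\frac{(\|d\|-L)^2}{2L^3}-\frac{L^3}2\ge\frac{\|d\|^2}{4L^3}.$$
The function $t\mapsto\langle F'(td),d\rangle$ has mean $F(d)$ on $[0,1]$. Its Lipschitz constant is at most $L\|d\|^2\le4L^4F(d)$. Hence it is at least $F(d)/2$ at some $t\in[0,1]$ that is a multiple of $1/(4L^4)$. Find such a $t$ by enumeration and put
$$w(d)=\frac{F'(td)}{4L^3\sqrt{F(d)}}.$$
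Since $\|F'(td)\|\le L(\|d\|+L)\le2L\|d\|$, both inequalities in (5) follow.

**Part II: the preconditioner.** For $k=1,\dots,m$, choose $d\ne0$ annihilated by $w_1,\dots,w_{k-1}$, and put $w_k=w(d)$. By (5), $w_k$ is at distance at least $1/\Gamma$ from the span of its predecessors. The matrix $W$ with these rows therefore has $|\det W|\ge\Gamma^{-m}$.

Let $d_1,\dots,d_m$ be the columns of $W^{-1}$. Whenever $\langle w(d_i),d_i\rangle\ge2$ for some $i$, replace $w_i$ by $w(d_i)$ and recompute the columns. Each replacement at least doubles $|\det W|$, while Hadamard's inequality gives $|\det W|\le1$. There are thus at most $m\log_2\Gamma$ replacements.

At termination, (5) gives $\|d_i\|\le2\Gamma$ for all $i$. Hence $\|W^{-1}\|\le2\Gamma\sqrt m$ and $\|W\|\le\sqrt m$. Let $D$ have as columns the vectors $d_i$ in the given coordinates. Then $QD=W^{-1}$, which proves the first claim.

**Part III: best responses.** Fix $x$ and now let $F(z)=-f(x,Dz)$, with minimizer $z^*$. This function satisfies the smoothness conditions, the error bound and (4) with a constant $L_1=\mathrm{poly}(m,L)$ in place of $L$. We take $L_1$ large enough that $\|QD\|\le L_1$, and that $\|z^*\|\le L_1$ whenever $Px\in\Omega$.

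Suppose that $Px\in\Omega$. Starting at zero, $O(L_1^4\log L_1)$ gradient steps give $\|z-z^*\|\le1/(2L_1^2)$. In this ball $F''\succeq I/(2L_1)$, so a Newton step satisfies
$$\|z^+-z^*\|\le L_1^2\|z-z^*\|^2.$$
After $O(\log\log(L_1/\varsigma))$ Newton steps, $\|F'(z)\|\le\varsigma/L_1^2$.

For an arbitrary $x$, run these fixed numbers of steps. If a singular Hessian occurs or the final gradient test fails, report $Px\notin\Omega$. Otherwise the error bound gives $\|z-z^*\|\le\varsigma/L_1$, and $y=Dz$ has both required properties. ∎

## B Analysis of Walk-and-Cut

Replace every point $x$ by $Px$, the matrix $S$ by $PS$, and $\hat\phi$ by $\hat\phi\circ P^{-1}$. This leaves the rules of WC unchanged. Throughout this appendix we may therefore assume that $|\hat\phi-\phi|\le\varsigma$ and that $S$ starts at $P$. Initially $|\det S|\le\kappa^{n/2}$ and
$$\|S^{-1}\|\le1.\tag{6}$$
Put $\eta=\beta^{-4}$. There are at most $4K$ zooms, so every witness satisfies $\varsigma\le\beta^{-6}a$.

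### B.1 Cuts

We say that an *error* occurs in any of the following cases.

- Step 1 finds no rough walk, although a walk is rough with probability greater than $\eta$.
- Step 2 does not zoom, although at $p$ or at $q$ a drawn point has probability greater than $\eta$ of differing from its center by more than $a/4$ in value.
- A coordinate of $\hat w$ differs from its expectation by more than $1/\beta$.

Conditional on the past, each of the first two has probability at most $(1-\eta)^J\le1/(\beta K)$. By Hoeffding's inequality, the third has probability at most $2n\exp(-J/(2n^2\beta^2))\le1/(\beta K)$. An operation is subject to at most two kinds of error. The probability of any error is therefore at most $8/\beta$.

**Lemma 2 (one cut).** Suppose that (6) holds and no error occurs. A cut preserves (6) and the witness property, and it multiplies $|\det S|$ by at most $0.6$.

*Proof.* Define
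$$c_0(x)=1\wedge\big((\phi(x)-\hat\phi(p))/a\big)_+,\qquad\bar c(x)=\mathbb E\,c_0(x+\tfrac\lambda8S\xi).$$
Then $|c-c_0|\le\beta^{-6}$ and $\|\bar c\,'\|\le G/a$. The divergence theorem gives
$$\tfrac\lambda8S^\top\bar c\,'(x)=n\,\mathbb E\big[c_0(x+\tfrac\lambda8S\zeta)\zeta\big].$$
Set $w=\frac\lambda8S^\top\int_0^1\bar c\,'(p+\theta(q-p))\,d\theta$. Since there is no error,
$$\|\hat w-w\|\le\frac{\sqrt n}\beta+\frac n{\beta^6}\le\frac1{100\sqrt n}.$$
For the same reason, $\bar c(p)\le\frac14+\eta+\beta^{-6}$ and $\bar c(q)\ge\frac34-\eta-\beta^{-6}$. It follows that
$$\lambda\|w\|\ge\langle w,S^{-1}(q-p)\rangle=\tfrac\lambda8\big(\bar c(q)-\bar c(p)\big)\ge0.05\lambda,$$
and hence $\|\hat w\|\ge0.04$.

Let $z=S^{-1}u$ with $\|u\|\le1$. By (6), $\|z\|\le1$. Since the slope is at least $\beta$,
$$|\langle w,z\rangle|\le\frac{\lambda G}{8a}\le\frac G{8\beta}\le\frac1{400\sqrt n}.$$
Together these bounds give $|\langle v,z\rangle|\le1/(3\sqrt n)$.

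The inverse of $I-\frac12vv^\top$ is $I+vv^\top$, and
$$\|(I+vv^\top)z\|^2=\|z\|^2+3\langle v,z\rangle^2\le1+\frac1{3n}.$$
So (3) preserves (6). It multiplies $\|S^{-1}(q-p)\|$ by at most $2$, which preserves the witness property. Finally, it multiplies $|\det S|$ by $\frac12(1+\frac1{3n})^{n/2}\le e^{1/6}/2<0.6$. ∎

**Lemma 3 (termination).** If no error occurs, WC returns in Step 1. Its final matrix satisfies (6), and a walk with this matrix is rough with probability at most $\eta$.

*Proof.* Condition (6) implies $|\det S|\ge1$. By Lemma 2 there are at most $n\ln\kappa\le K-1$ cuts.

The loop in Step 2 begins with slope $\beta$. A zoom doubles the slope and a cut halves it. Each completed loop therefore contains one more cut than zooms, so Step 1 is executed at most $K$ times.

Consider a loop in progress. By (6), $\|S\|\le|\det S|\le\kappa^{n/2}$. Its witness satisfies $a\le G\|S\|\lambda+2\varsigma$, so its slope is at most $2G\kappa^{n/2}\le\beta\kappa^{n/2}$. In this loop, zooms thus exceed cuts by at most $\frac n2\log_2\kappa\le K-1$.

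The total number of operations is at most $K+(K-1)+2(K-1)<4K$. Hence WC returns in Step 1. The bound on the probability of roughness holds because there is no error. ∎

### B.2 The distribution of the final walk

Fix a matrix $S$ as in Lemma 3. Let $k$ be the uniform density on $\tau S\mathcal B$, and let $V$ be the volume of this set. Put $\pi=e^{-\beta\hat\phi}$, which need not be integrable.

Let $\mathcal K$ be the transition kernel of the walk. The measure $R(dx,dy)=\pi(x)\,dx\,\mathcal K(x,dy)$ is symmetric and satisfies
$$R(dx,dy)\ge\big(\pi(x)\wedge\pi(y)\big)k(y-x)\,dx\,dy.\tag{7}$$
Write the density of $x_t$ as $\rho_t=h_t\pi$. By symmetry, $h_{t+1}=\mathcal Kh_t$. Each $\rho_t$ is bounded and supported in $(T+1)\tau S\mathcal B$. The output has density $h\pi$, where $h=\frac1T\sum_{t<T}h_t$.

**Lemma 4 (short moves).** For every $u$ with $\|u\|\le\beta^{-3}$,
$$\int|h(x)-h(x+u)|\,\big(\pi(x)\wedge\pi(x+u)\big)\,dx\le24\beta^{-4}.\tag{8}$$

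*Proof.* **Part I: free energy.** Let
$$\mathcal F_t=\int\rho_t\ln h_t=\beta\,\mathbb E\hat\phi(x_t)+\int\rho_t\ln\rho_t.$$
The last integral equals $-\ln V$ at time $0$. By the support bound, it is at least $-\ln V-n\ln(T+1)$ at time $T$. The volume cancels, and
$$\mathcal F_0-\mathcal F_T\le2\beta(G+1)+n\ln(T+1)\le\beta^2.\tag{9}$$

Both $h_t(x)R(dx,dy)$ and $h_{t+1}(y)R(dx,dy)$ are probability measures, and the first is the law of $(x_t,x_{t+1})$. Its relative entropy with respect to the second is therefore $\Delta_t=\mathcal F_t-\mathcal F_{t+1}$. Define
$$\Theta_t(x)=\int|h_t(x)-h_{t+1}(y)|\,\big(\pi(x)\wedge\pi(y)\big)k(y-x)\,dy.$$
Pinsker's inequality and (7) give $\int\Theta_t\le\sqrt{2\Delta_t}$.

**Part II: comparison.** Call $x$ *calm* if a proposal from $x$ changes $\hat\phi$ by more than $1/\beta$ with probability at most $1/4$. A walk is rough with probability at most $\eta$. Hence, for $t<T$, the points that are not calm have $\rho_t$-mass at most $4\eta$.

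Put $x'=x+u$ and $M(x)=\pi(x)\wedge\pi(x')$. By (6), $\|(\tau S)^{-1}u\|\le1/\beta$. Two unit balls whose centers are this close both contain a common ball of radius $1-1/\beta$. Therefore
$$\int k(y-x)\wedge k(y-x')\,dy\ge1-n/\beta\ge\tfrac34.$$

Suppose that $x$ is calm. Restricting this integral to the points with $|\hat\phi(y)-\hat\phi(x)|\le1/\beta$ leaves mass at least $1/2$. At these points, both $\pi(x)\wedge\pi(y)$ and $\pi(x')\wedge\pi(y)$ are at least $M(x)/e$. Integrating the inequality
$$|h_t(x)-h_t(x')|\le|h_t(x)-h_{t+1}(y)|+|h_t(x')-h_{t+1}(y)|$$
against the restricted overlap gives
$$|h_t(x)-h_t(x')|M(x)\le2e\big(\Theta_t(x)+\Theta_t(x')\big).$$
The same bound holds if $x'$ is calm. If neither point is calm, we bound the left side by $\rho_t(x)+\rho_t(x')$.

The left side of (8), with $h_t$ in place of $h$, is thus at most $4e\sqrt{2\Delta_t}+8\eta$. Averaging over $t$ and using (9) and Jensen's inequality gives
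$$4e\sqrt{2\beta^2/T}+8\eta\le24\beta^{-4}.\qquad∎$$

From now on, expectations are over the output point. Write $g=\phi'$ and $H=\phi''$. Let $H_-\succeq0$ be the negative part of $H$.

**Lemma 5 (integration by parts).** We have $\mathbb E\|g\|^2\le2nG/\beta$ and $\mathbb E\|H_-\|_F^2\le\epsilon^3/50$.

*Proof.* Let $A(x)$ be a symmetric matrix field with $\|A\|\le G$ and Lipschitz constant $\ell\le\sqrt nG$. Put $X=Ag$, so that $\|X\|\le G^2$. We claim that
$$\big|\mathbb E[\operatorname{tr}(AH)-\beta g^\top Ag]\big|\le n\ell\,\mathbb E\|g\|+\frac{32n^{3/2}G^4}\beta.\tag{10}$$

Fix a coordinate $i$. Let $s=\beta^{-3}$, let $u$ be $s$ times the $i$th unit vector, and set
$$a^\pm(x)=1\wedge\frac{\pi(x\pm u)}{\pi(x)}.$$
Integrate $X_i(x)$ against $(h(x)-h(x+u))(\pi(x)\wedge\pi(x+u))$, and shift the variable in the second term. By (8),
$$\big|\mathbb E[X_i(x)a^+(x)-X_i(x-u)a^-(x)]\big|\le24G^2\beta^{-4}.\tag{11}$$

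Since $\varsigma\le s^2/4$, the quantity $\beta(\hat\phi(x\pm u)-\hat\phi(x))$ is within $\beta Gs^2$ of $\pm\beta sg_i(x)$. The function $b\mapsto e^{-b_+}$ is $1$-Lipschitz and is within $b^2/2$ of $1-b_+$. Consequently,
$$|a^+-a^-+\beta sg_i|\le2\beta^2G^2s^2,\qquad|a^--1|\le2\beta Gs.$$

Next, write
$$X(x)-X(x-u)=A(x)\big(g(x)-g(x-u)\big)+\big(A(x)-A(x-u)\big)g(x-u).$$
The $i$th coordinate $Z$ of this vector satisfies
$$|Z|\le2\sqrt nG^2s,\qquad|Z-s(AH)_{ii}|\le\tfrac12G^2s^2+\ell s(\|g\|+Gs).$$

The expression inside (11) equals $X_i(a^+-a^-)+Za^-$. After division by $s$, it differs from $(AH)_{ii}-\beta g_iX_i$ by at most
$$\ell\|g\|+8\sqrt n\,\beta^2G^4s.$$
Summing over $i$ proves (10).

Taking $A=I$ and $\ell=0$ in (10) gives
$$\beta\,\mathbb E\|g\|^2\le nG+32n^{3/2}G^4/\beta\le2nG.$$

Now take $A=H_-$. This is the projection of $-H$ onto the positive semidefinite cone. The projection is nonexpansive in the Frobenius norm, so $\ell=\sqrt nG$ is admissible. We have $\operatorname{tr}(AH)=-\|H_-\|_F^2$ and $g^\top Ag\ge0$. By (10) and the choice of $\beta$,
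$$\mathbb E\|H_-\|_F^2\le n^{3/2}G\sqrt{\frac{2nG}\beta}+\frac{32n^{3/2}G^4}\beta\le\frac{\epsilon^3}{50}.\qquad∎$$

**Lemma 6 (function value).** The output satisfies $\phi(x)\le\phi(0)+\epsilon$ with probability at least $1-2\eta$.

*Proof.* Discard the initial points with $\hat\phi(x_0)>\hat\phi(0)+1/\beta$. They have mass at most $\eta$. The remaining measure has density at most $e^{\beta\hat\phi(0)+1}/V$ with respect to $\pi$, and $\mathcal K$ preserves this bound.

At every time, its mass on $\{\hat\phi>\hat\phi(0)+\epsilon/2\}$ is therefore at most $(T+1)^ne^{1-\beta\epsilon/2}$. This is at most $\eta$, because $\beta\epsilon/2\ge5n\beta^{3/4}\ge16n\ln\beta$. The claim follows from $2\varsigma\le\epsilon/2$. ∎

**Proof of Theorem 2.** WC performs at most $4K$ operations, each with $O(JT)$ evaluations and $\mathrm{poly}(n)JT$ arithmetic operations. This gives the stated cost.

The final walk uses fresh randomness. By Lemmas 3, 5 and 6 and Markov's inequality, the failure probability is at most
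$$\frac8\beta+\frac{2nG}{\beta\epsilon^2}+\frac\epsilon{50}+2\eta\le\epsilon.\qquad∎$$

## C Proofs of global convergence

**Proof of Theorem 3.** Fix a piecewise polynomial $C^3$ function $\chi$ with $0\le\chi'\le1$, such that $\chi(t)=t$ for $t\le1/2$ and $\chi$ is constant for $t\ge1$. Let
$$\phi(u)=\chi(\psi(u)-\psi(0)).$$
Let $L_\psi=\mathrm{poly}(L)$ be the Lipschitz constant of $\psi'$ from Lemma 1. On $\Omega$,
$$\|\psi'\|^2\le2L_\psi(\psi-\inf\psi)\le2L_\psi(L+1).$$
Outside $\Omega$, the function $\phi$ is constant. The chain rule and Lemma 1 now give (1) with $G=\mathrm{poly}(L)$.

Apply Theorem 1 with the precision $\varsigma$ from (2). Let $y_0$ be the response returned at $x=0$. If the routine returns $y$ at $x$, put $\hat\phi(x)=\chi(f(x,y)-f(0,y_0))$. Otherwise put $\hat\phi(x)=\chi(1)$. This defines a fixed Borel function within $\varsigma$ of $\phi(Px)$.

Each evaluation costs $\mathrm{poly}(m,L)+O(\log K+\log\log\beta)$ queries. Run WC, and call the follower's routine once more at its output.

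On the success event of Theorem 2, $\phi(Px)\le\epsilon<1/2$. Hence $Px\in\Omega$, and $\phi=\psi-\psi(0)$ near $Px$. All four conditions of Definition 2 follow. Multiplying the number of evaluations by their cost gives the bound. ∎

**Proof of Corollary 1.** Let $C$ denote quantities bounded by $\mathrm{poly}(L/\mu)$, and take $\epsilon\le\mu\wedge0.01$. On the success event of Theorem 3, Assumption 2 gives $\psi''(u)\succeq\mu I$ at $u=Px$.

By Lemma 1, $\psi''\succeq\mu I/2$ on a ball of radius $1/C$ about $u$. For small enough $\epsilon$, this ball contains a stationary point $u^*$ with $\|u-u^*\|\le2\epsilon/\mu$. The point $(u^*,r(u^*))$ is a SLmM of $\tilde f$, and it corresponds to a SLmM of $f$.

We have $\partial_xf=P^\top\partial_u\tilde f$ and $\mathsf D_{xx}f=P^\top(\mathsf D_{uu}\tilde f)P$, with analogous identities for the follower. Thus $(u_t,v_t)=(Px_t,Qy_t)$ follows CN on $\tilde f$. The remaining argument is the local analysis of G. Zhang et al. (2020), carried out in the good coordinates.

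Put $e_t=\|u_t-u^*\|$ and $d_t=\|v_t-r(u_t)\|$, and suppose that $e_t+d_t\le1/C$. The leader's step differs from the Newton step for $\psi$ by at most $Cd_t$. The follower takes a Newton step towards $r(u_{t+1})$. Hence
$$e_{t+1}\le C(e_t^2+d_t),\qquad d_{t+1}\le C(d_t+e_t+e_{t+1})^2.$$
It follows that $e_{t+1}+d_{t+1}\le C(e_t+d_t)$ and $e_{t+2}+d_{t+2}\le C(e_t+d_t)^2$.

For a sufficiently small $\epsilon=1/\mathrm{poly}(L/\mu)$, induction keeps all iterates in this neighborhood. They reach distance $\delta$ in $O(\log\log(1/\delta))$ steps. Distances in the given coordinates are no larger, since $P^\top P\succeq I$ and $Q^\top Q\succeq I$. ∎

## D Proof of the lower bound

All solutions of our games lie in a long channel with an unknown direction. Near the start, its floor reveals nothing about this direction, and neither does the plateau outside it. The walls do reveal it, but they are thin and their positions are also unknown.

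**Part I: the games.** Let $k=n-1$ and $B=\lfloor\kappa^{1/8}\rfloor\ge(2n)^4$. An instance is specified by
$$b_i\in2\pi\{1,\dots,B\},\qquad\vartheta_i\in70B\{1,\dots,B\},\qquad i=1,\dots,k.$$
Fix two smooth functions $\omega$ and $\sigma$ as follows.

- $\omega=0$ on $(-\infty,1/4]$, $\omega=1$ on $[1/2,\infty)$, and $0\le\omega'\le5$.
- $\sigma(a)=a$ for $a\le2$, $\sigma$ is constant for $a\ge3$, and $0\le\sigma'\le1$.

With $\gamma=1/(40n)$ and $(s,w)\in\mathbb R\times\mathbb R^k$, define
$$U(s,w)=\sum_{i=1}^k(|w_i|-b_i)_+^3+\gamma\,\omega(s)\sum_{i=1}^k(1-\cos w_i),\qquad\psi(s,w)=\tfrac12(s-1)^2+\sigma(U(s,w)).$$
Let $\tilde f(u,v)=\psi(u)-\frac12\|v\|^2$ and $Q=I$. For $x=(x_0,x')$, define $Px=(s,w)$ by
$$s=2x_0,\qquad w=\Lambda x'-s\vartheta,\qquad\Lambda=142\sqrt nB^2.$$
Since $\|\vartheta\|\le70\sqrt nB^2$,
$$\|P^{-1}\|\le\tfrac12+\frac{1+\|\vartheta\|}\Lambda\le1,\qquad\|P\|^2\le4\Lambda^2\le10^5nB^4\le\kappa.$$

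**Part II: the assumptions.** Put $d_i=(|w_i|-b_i)_+$. Where $U\le3$, we have $\sum_id_i^3\le3$, and hence $\sum_id_i^4\le3^{4/3}$. There the first sum in $U$ has a gradient and a diagonal Hessian bounded by absolute constants. Its Hessian is $6$-Lipschitz everywhere.

The first three derivatives of the second term of $U$ are bounded by absolute constants, because $\gamma k\le1/40$. Where $U\ge3$, the function $\sigma(U)$ is constant. Finally, $r=0$, $\psi(0)=1/2$ and $\inf\psi=0$. Assumption 1 therefore holds with an absolute $L$.

Since $\gamma\omega'\sum_i(1-\cos w_i)\le1/4$,
$$\partial_s\psi\le-\tfrac14\quad\text{for }s\le\tfrac12,\qquad\partial_s\psi=s-1\quad\text{for }s\ge\tfrac12.\tag{12}$$

Consider a point of $\Omega$ with $\|\psi'\|\le\mu=\gamma/3$. There $U\le3/2$, and $s>1/2$ by (12). The Hessian is diagonal, and its first entry is $1$. For the entry of $w_i$ there are two cases.

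- If $d_i=0$, then $|\sin w_i|\le1/3$. The entry $\gamma\cos w_i$ exceeds $\mu$ in absolute value.
- If $d_i>0$, then $d_i\le(3/2)^{1/3}$. The entry is $6d_i+\gamma\cos d_i>\mu$.

This proves Assumption 2.

Call a point *outside* if $|w_i|>b_i+2$ for some $i$. Call it a *hit* if it is not outside and $s\ge1/4$.

Every $\frac15$-local minimax point is a hit, by (12) and the bound on its value. Every SLmM has $s=1$ by (12). It also has $U\le3$, since otherwise $\psi''$ is singular. As $3^{1/3}+1/2<2$, every point within distance $1/2$ of a SLmM is a hit. It suffices to bound the probability of a hit.

**Part III: counting.** Fix a deterministic algorithm. Count its output as a final query, and let $N\le\frac1{80}n\log_2\kappa$ bound the total number of queries. For each instance on which it makes a hit, record the following.

1. For each query before the first hit, whether it is outside. There are fewer than $2^N$ such strings, and the length of the string identifies the first hit.
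2. For each $i$, the first of these queries that is not outside and has $|w_i|\ge b_i$, or "never" if there is none. There are at most $N^k$ possibilities.
3. For each $i$, the value $\vartheta_i$ if that query exists, and the value $b_i$ otherwise. There are $B^k$ possibilities.

We show that the record determines the instance by replaying the algorithm.

At an outside query, $U>3$. The germ of $f$ there is the same for all instances.

Every other query before the first hit has $s<1/4$, so the cosine term vanishes near it. If the query is the one recorded for $i$, then $\vartheta_i$ determines $w_i$. We then recover $b_i$ as the unique multiple of $2\pi$ in $[|w_i|-2,|w_i|]$. Every index not yet recovered has $|w_i|<b_i$ and contributes nothing to the germ. We can therefore reproduce the oracle's answer.

This replay determines the point of the first hit. There $|w_i|\le2\pi B+2\le8.3B$ for every $i$. Two different values of $\vartheta_i$ would give values of $w_i$ that are at least $70Bs\ge17.5B$ apart. The hit thus determines every remaining $\vartheta_i$, and the record contains every remaining $b_i$.

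Among the $B^{2k}$ instances, the fraction with a hit is therefore at most $2^N(N/B)^k$. Since $k\ge n/2$ and $\log_2B\ge\frac1{10}\log_2\kappa$, we have $N\le\frac k4\log_2B$. Since $k\le B^{1/4}$, we also have $N\le\sqrt B$. The fraction is at most $B^{-k/4}\le1/4$.

Averaging over the random seed of a randomized algorithm gives an instance on which its probability of a hit is at most $1/4$. This proves Theorem 4. ∎

## E Related work

**Minimax methods.** The question comes from G. Zhang et al. (2020), and CN and its local analysis are theirs. Chinchilla et al. (2022) modify Newton's method to obtain local stability and instability guarantees. The global methods of Chen et al. (2021) and Luo et al. (2022) assume a strongly concave follower. The matching bounds of Zhou et al. (2026) and F. Zhang et al. (2026) concern classes defined by Euclidean constants, with unrestricted dimension. They are consistent with Theorem 3, which assumes that good coordinates exist and allows polynomial dependence on the dimension.

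**Affine invariance and preconditioning.** Self-concordance gives global bounds without condition numbers for convex problems (Nesterov and Nemirovskii, 1994) and convex-concave problems (Nemirovski, 1999). Goldfarb et al. (2025) study nonconvex extensions of that assumption. Arjevani et al. (2019) prove lower bounds for second-order methods on convex functions with given Euclidean constants.

The closest algorithmic idea we know is that of Kunstner et al. (2023), who use cutting planes to compete with the best diagonal preconditioner of a strongly convex function. Shrinking a proposal covariance after unsuccessful samples also appears in evolution strategies (Arnold and Hansen, 2012).

**Tools.** Part II of the proof of Theorem 1 is the barycentric spanner construction of Awerbuch and Kleinberg (2008). The update (3) is a space dilation, as in the ellipsoid method (Nemirovski and Yudin, 1983; Shor, 1985). The spherical gradient estimator appears in Nemirovski and Yudin (1983) and Flaxman et al. (2005).

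Y. Zhang et al. (2017) showed that Langevin dynamics reaches approximate local minima without mixing. The use of entropy decrease to obtain nearly stationary distributions follows Balasubramanian et al. (2022) and Liu et al. (2024). Our main new step is to transfer this near-stationarity to an unknown metric using only an enclosing ellipsoid (Lemma 4), and to produce a valid cut whenever the condition for that transfer fails (Lemmas 2 and 3).
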